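# Inconsistency of Empirical Optimal Threshold Labeling for Matérn-Kernel Ordinal Regression with Absolute-Deviation and Hinge Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical optimal threshold (EOT) labeling places the thresholds of an ordinal regression method so as to minimize the task risk on the sample that also trained the score. Since it fits only $K-1$ numbers for $K$ classes, it has been expected to have little effect on the generalization gap. We show that it can turn a consistent method into an inconsistent one. We consider the absolute-deviation task, with a score learned in fixed dimension using a Matérn kernel and either the absolute-deviation loss or a hinge loss with fixed bias spacing. The latter includes the binary support vector machine. The regularization weight $\lambda$ may decay at any polynomial rate for which $\varepsilon=n^{-2s/d}/\lambda\to0$, where $n$, $d$, and $s$ are the sample size, dimension, and Sobolev order. For every distribution satisfying a density bound, a median margin, and a label-noise condition, rounding the score is Bayes consistent, whereas the excess risk of the EOT labeling is bounded away from zero in probability. In a one-dimensional example whose noise level vanishes with $n$, rounding is exactly Bayes optimal and the EOT labeling has risk above $1/4$, with probability tending to one. We also determine how finely thresholds can be tuned in this setting. Tuning on a suitably aligned grid of spacing $\Delta$ is consistent if $\Delta/\varepsilon\to\infty$ and inconsistent if $\Delta/\varepsilon\to0$.

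## 1 Introduction

***Ordinal regression (OR)*** asks for a prediction among ordered classes $1,\ldots,K$. Many methods first learn a real-valued score, called a ***one-dimensional transformation (1DT)***, and then cut the real line at $K-1$ thresholds. The ***nearest-neighbor threshold (NNT) labeling*** cuts at the half-integers. Yamasaki (2023) showed that conventional labelings can be sub-optimal, and proposed the ***empirical optimal threshold (EOT) labeling***, whose thresholds minimize the training task risk of the learned 1DT.

This proposal uses the training sample twice. Section 4 of that paper notes the danger, but expects the generalization gap to change little because there are at most $K-1$ decision boundaries. The expectation is justified when the thresholds are fitted on an independent sample. It also looks plausible when the 1DT is well regularized and converges to the ideal score. We ask whether the proposal can be given a consistency guarantee in this favorable case.

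The answer is negative for Matérn-kernel methods with absolute-deviation or hinge losses. Under Assumptions 1 and 2 below, the NNT labeling attains the Bayes risk in the limit. The EOT labeling of the same 1DT has training risk below the Bayes risk and test risk above it, both by non-vanishing amounts (Theorem 1). This holds for every distribution satisfying the assumptions, in every dimension and for every smoothness of the kernel. The damage can also be far larger than the noise: a vanishing fraction of flipped labels can make the EOT labeling misclassify a quarter of the test points (Theorem 2).

The cause is that these losses press the 1DT against the conditional median. What remains is a ripple of vanishing height $\varepsilon$, whose shape records the training labels. The NNT labeling ignores the ripple, whereas the EOT labeling moves a threshold into it. Accordingly, $\varepsilon$ is the limit of the resolution at which thresholds can be tuned on the training sample (Theorem 3).

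## 2 Preliminaries

### 2.1 Formulation of OR Problem

Let $K\ge2$ and $[K]:=\{1,\ldots,K\}$. The sample $(x_1,y_1),\ldots,(x_n,y_n)$ consists of independent copies of $(X,Y)\in\mathbb R^d\times[K]$. The ***task risk*** and ***empirical task risk*** of a classifier $f$ are
$$R(f):=\mathbb E|f(X)-Y|,\qquad R_n(f):=\frac1n\sum_{i=1}^n|f(x_i)-y_i|.$$
We write $R^*:=\inf_fR(f)$. A method is ***consistent*** if its task risk tends to $R^*$ in probability. For $K=2$, $R$ is the misclassification rate.

### 2.2 Formulation of Learning and Labeling Procedures

Let $H^t$ be the Sobolev space on $\mathbb R^d$ with norm $\|g\|_t:=\|\Lambda^tg\|_{L^2}$, where $\Lambda$ is the Fourier multiplier $(1+|\xi|^2)^{1/2}$. Fix a real $s>d/2$. Then $H^s$ is the reproducing kernel Hilbert space of a Matérn kernel, which is the Laplace kernel when $s=(d+1)/2$. Other fixed bandwidths reduce to this one by rescaling $X$.

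We use 1DTs $a=b+g$, where $g\in H^s$ and the offset $b$ lies in a compact interval $\mathcal B$, possibly a single point. The learned 1DT $\hat a$ is any measurably selected minimizer of
$$F(a):=\frac\lambda2\|g\|_s^2+\frac1n\sum_{i=1}^n\phi(a(x_i),y_i).\tag{1}$$
The surrogate loss $\phi$ is one of
$$\phi_{\rm ad}(u,y):=|u-y|,\qquad \phi_{\rm hinge}(u,y):=\mathbb 1(y>1)(y-u)_++\mathbb 1(y<K)(u-y)_+.\tag{2}$$
The first is the absolute-deviation loss of Agarwal (2008). The second is half of the immediate-threshold hinge loss for the score $2u$ with fixed biases $b_k=2k+1$. For $K=2$ it gives the support vector machine (SVM) with decision function $2a-3$.

For $t\in[-\infty,\infty]^{K-1}$, the ***threshold labeling*** of $\hat a$ is
$$f_t(x):=1+\sum_{k=1}^{K-1}\mathbb 1(\hat a(x)\ge t_k).\tag{3}$$
The NNT classifier $f_{\rm nnt}$ uses $t_k=k+1/2$. An ***EOT classifier*** is any $f_t$ minimizing $R_n(f_t)$. Our results hold for all minimizers, including the one returned by the dynamic program of Lin & Li (2006).

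### 2.3 Formulation of Scope of This Study

We study a setting that is favorable to the learning procedure.

**Assumption 1.** *There are $\gamma\in(0,1/2)$ and disjoint open sets $U_1,\ldots,U_K\subset\mathbb R^d$, some possibly empty, with the following properties. Here $U:=\bigcup_mU_m$, and $\mu(x):=m$ for $x\in U_m$.*

*(a) $X$ has a density that lies in $[\gamma,1/\gamma]$ on $U$ and vanishes elsewhere.*

*(b) $\Pr(Y<\mu(x)\mid x)$ and $\Pr(Y>\mu(x)\mid x)$ are at most $1/2-\gamma$ on $U$.*

*(c) $\Pr(Y\ne\mu(X))>0$. If $\phi=\phi_{\rm hinge}$, then also $\Pr(Y\ne\mu(x)\mid x)\ge\gamma$ on $U_1\cup U_K$.*

For example, take $X$ uniform on a cube, assign classes to the parts of a polyhedral partition, and corrupt the labels with a fixed probability in $(0,1/2)$. Condition (b) makes $\mu$ the Bayes classifier and gives
$$R(f)-R^*\ge2\gamma\Pr(f(X)\ne\mu(X)).\tag{4}$$

**Assumption 2.** *The weight $\lambda=\lambda_n>0$ is $O(n^{-\kappa})$ for some $\kappa>0$, and $\varepsilon:=n^{-2s/d}/\lambda\to0$.*

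This allows $\lambda=n^{-\alpha}$ for every $0<\alpha<2s/d$. It includes $\lambda\propto1/n$, which corresponds to a fixed cost parameter in an SVM.

## 3 Analysis of EOT Labeling on the Training Sample

### 3.1 Inconsistency for Every Admissible Distribution

Our main result compares two labelings of the same learned 1DT.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold.*

*(i) $R(f_{\rm nnt})$ and $R_n(f_{\rm nnt})$ converge to $R^*$ in probability.*

*(ii) For every $\eta>0$ there is $c>0$ such that, for all large $n$, with probability at least $1-\eta$, every EOT classifier $f$ satisfies*
$$R_n(f)\le R^*-c\qquad\text{and}\qquad R(f)\ge R^*+c.\tag{5}$$

Thus the generalization gap vanishes for one labeling and stays bounded away from zero for the other. For $K=2$, re-tuning the single threshold of the SVM on its training errors already destroys consistency.

The proof, in Appendices A and B, has three steps. First, $\hat a-\mu$ is of order $\varepsilon$ at most points. Second, this ripple is correlated with the labels, so some threshold within $O(\varepsilon)$ of an integer beats the Bayes classifier on the sample. Third, for every fixed $M$, chance clusters of noisy labels create peaks of height $M\varepsilon$ on a set of non-vanishing probability. Any threshold that profits from the ripple misclassifies these peaks.

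### 3.2 Large Risk under Vanishing Noise

The constant in (5) depends on the distribution, so one might hope that the harm is at most proportional to the noise level. The next result excludes any such bound that is uniform over distributions.

**Theorem 2.** *Let $d=s=1$ (the Laplace kernel) and $\mathcal B=\{0\}$, and use either loss in (2). Let $\lambda=n^{-\alpha}$ and $q=n^{-\beta}$, where $0<\beta<\min\{\alpha,1-\alpha\}$. Let $X$ be uniform on $(0,1)$. Independently of $X$, let $Y=1$ with probability $q$ and $Y=2$ otherwise. Then, with probability tending to one,*
$$R(f_{\rm nnt})=R^*=q,\qquad\text{while}\qquad R(f)>1/4\quad\text{for every EOT classifier }f.$$

Here $\hat a$ equals $2$ at almost all training points and sags slightly between them. The EOT labeling raises its first threshold toward $2$ in order to catch the flipped points, and ends up above the bottoms of many sags. The training sample gives no warning, because these sags contain no training points. The proof is in Appendix C.

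## 4 Proposal of EOT Labeling on a Grid

The analysis suggests keeping the thresholds out of the ripple. For $\Delta>0$ with $1/\Delta$ an odd integer, put
$$T_\Delta:=\{1/2+j\Delta\mid j\in\mathbb Z\}.$$
This grid contains the NNT thresholds and stays at distance $\Delta/2$ from every integer. A ***$\Delta$-EOT classifier*** is any minimizer of $R_n(f_t)$ over $t\in T_\Delta^{K-1}$.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, and let $\Delta=\Delta_n$ be as above.*

*(i) If $\Delta/\varepsilon\to\infty$, then $\sup_{t\in T_\Delta^{K-1}}|R(f_t)-R_n(f_t)|\to0$ in probability, and the $\Delta$-EOT classifiers are consistent.*

*(ii) If $\Delta/\varepsilon\to0$, then Theorem 1 (ii) holds for the $\Delta$-EOT classifiers.*

For the Laplace kernel with $\lambda\propto1/n$, the critical spacing is of order $n^{-1/d}$. Part (ii) applies to grids with only polynomially many points in $[1,K]$. If the 1DT were independent of the sample, a union bound would control the search over these points.

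## 5 Relationship to Other Previous Studies

Platt (1999) observed that the outputs of an SVM on its own training sample are biased, and recommended held-out or cross-validated outputs for calibration. Steinwart (2003) quantified the fraction of support vectors. The existence of an in-sample bias is therefore known. In our setting its size tends to zero, and we show that its effect on the tuned classifier does not. We know of no earlier proof of this effect.

Yamasaki & Tanaka (2024) found that piecewise-linear losses concentrate the 1DT at a few values. Their theory concerns the approximation error of population minimizers. In our setting the approximation error is zero, and the concentration causes an estimation error. Kotłowski & Dembczyński (2017) bounded the additional regret of tuning a binary threshold by $O(\sqrt{\log n/n})$, using a separate validation sample. Theorem 1 shows that this cost of tuning need not vanish without the separation.

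The closest lower bounds concern overfitted kernel regression in fixed dimension. Rakhlin & Zhai (2019) and Buchholz (2022) proved the inconsistency of minimum-norm interpolation. Haas et al. (2023) extended it to norm-bounded estimators whose training error is a constant fraction below the noise level, and, on the sphere, to ridge weights of order $O(n^{-2s/d})$. In those results the real-valued estimator is itself inconsistent. We work in the complementary range $\lambda\gg n^{-2s/d}$, where the 1DT converges in probability to the conditional median. From those works we borrow the use of a Sobolev bound to spread a pointwise error over a ball of volume of order $1/n$.

Lemma 2 below is a version, with signed weights, of the sampling inequalities of scattered-data approximation (Wendland & Rieger, 2005). Its use of cubes of varying size to avoid logarithmic factors follows an idea of Krieg & Sonnleitner (2024). The cutoff argument in Lemma 3 is of the classical Caccioppoli type.

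## 6 Conclusion and Future Prospect

A consistent 1DT and a small number of thresholds do not suffice to justify the EOT labeling. For the methods and distributions studied here it is always inconsistent, and tuning on the grid $T_\Delta$ changes from inconsistent to consistent at the scale $n^{-2s/d}/\lambda$.

We have not treated learned bias spacings, smooth surrogate losses, the Gaussian kernel, or neural networks. In particular, our results do not conflict with the experiments of Yamasaki (2023). Those cases remain open, as does the limiting excess risk for a fixed distribution.

## A Proof of Estimates for the Learned 1DT

Assumptions 1 and 2 are in force in Appendices A and B. Positive constants $c,C$ depend only on the distribution and on $K,d,s,\phi,\mathcal B$, unless stated otherwise. The constant $C_\eta$ may also depend on $\eta$. None of them depends on the sequence $(\lambda_n)$ or on the cutoff functions below, while constants written $C'$ may. The meaning of "large $n$" may depend on everything that has been fixed. We write $u:=\hat a-\mu$ on $U$.

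Let $r$ be the power of two in $[n^{-1/d},2n^{-1/d})$, so that $r^{2s}/\lambda\asymp\varepsilon$. A ***cell*** is a dyadic cube of side $r$, and its ***core*** is the concentric cube of side $r/2$. For a cube $Q$ of side $r_Q$, let $|v|_{s,Q}$ be the Sobolev–Slobodeckij seminorm of order $s$, and put
$$N_Q(v):=|Q|^{-1}\textstyle\int_Q|v|+r_Q^{s-d/2}|v|_{s,Q}.$$
We use the following standard facts (Dupont & Scott, 1980; Folland, 1995, Chapters 6 and 8).

- **(S1)** For disjoint cubes, $\sum_Q|v|_{s,Q}^2\le C\|v\|_s^2$.
- **(S2)** Some polynomial $P$ of degree less than $s$ satisfies $\sup_Q|v-P|\le Cr_Q^{s-d/2}|v|_{s,Q}$. Moreover, for some $\nu>0$ and all $x,x'\in Q$, one has $|v(x)|\le CN_Q(v)$ and $|v(x)-v(x')|\le CN_Q(v)(|x-x'|/r_Q)^\nu$.
- **(S3)** Multiplication by $\chi\in C_c^\infty$ is bounded on each $H^t$, and $\Lambda^p\chi-\chi\Lambda^p$ is bounded from $H^t$ to $H^{t-p+1}$. Away from the origin, the convolution kernel of $\Lambda^p$ is smooth and rapidly decreasing.
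- **(S4)** The map $t\mapsto\log\|v\|_t$ is convex, and $\|v\|_{-d}\le C\|v\|_{L^1}$.

For each cell $Q$, let $\Phi_Q$ be a rescaled copy of one smooth bump with values in $[0,1]$, supported inside $Q$ and equal to $1$ on its core. Interpolating between $L^2$ and $H^{\lceil s\rceil}$ shows that every finite family $\mathcal S$ of cells satisfies
$$\lambda\Big\|\sum_{Q\in\mathcal S}\Phi_Q\Big\|_s^2\le C\lambda|\mathcal S|r^{d-2s}\le \frac{C_*|\mathcal S|}{n\varepsilon}.\tag{6}$$

Call the pair $(m,+)$ ***noisy*** if $\Pr(X\in U_m,Y>m)>0$, and define this for $(m,-)$ with $Y<m$. At least one pair is noisy. We write the arguments for the sign $+$; reversing signs gives the other case.

**Lemma 1.** *Let $(m,+)$ be noisy. There is a dyadic cube $W$ with closure in $U_m$ and, for large $n$, a deterministic family $\mathcal C$ of at least $cn$ cells in $W$ with the following property. For fixed $L\ge1$, let $A_Q$ be the event that $Q$ contains exactly $L$ sample points, all lying in its core and having labels above $m$. Then $\Pr(A_Q)\ge\pi_L$ for all $Q\in\mathcal C$ and large $n$, where $\pi_L>0$ does not depend on $n$.*

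*Proof of Lemma 1.* Choose $W$ with $p:=\Pr(X\in W,Y>m)>0$. The indicator of the union of all cores converges weak-$*$ to $2^{-d}$. Hence the numbers $p_Q:=\Pr(X\in\text{core of }Q,\ Y>m)$, summed over the cells in $W$, tend to $2^{-d}p$. There are at most $Cn$ such cells and each $p_Q\le C/n$, so at least $cn$ of them have $p_Q\ge c/n$. For those, $\Pr(A_Q)=\binom nLp_Q^L\Pr(X\notin Q)^{n-L}$ is bounded below. □

Changing one observation affects at most two events $A_Q$. By the Efron–Stein inequality, the number of these events that occur has variance $O(n)$.

Next, let $\sigma_i^\pm\in\{-1,0,1\}$ be the right derivative of $\tau\mapsto\phi(\mu(x_i)\pm\tau,y_i)$ at $0$. Assumption 1 gives $\mathbb E[\sigma_i^\pm\mid x_i]\ge\gamma$. The function $\psi_i(z):=\sigma_i^+z_++\sigma_i^-(-z)_+$ is $1$-Lipschitz and positively homogeneous, and
$$\phi(\mu(x_i)+z,y_i)-\phi(\mu(x_i),y_i)\ge\psi_i(z),\quad\text{with equality if }|z|\le1.\tag{7}$$
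Put $\Gamma(v):=\frac1n\sum_i\psi_i(v(x_i))$, and let $\Gamma_Q(v)$ be the part of this sum with $x_i\in Q$.

**Lemma 2.** *Let $V$ be a finite union of dyadic cubes with closure in $U$, and let $\eta>0$. For large $n$, with probability at least $1-\eta$, there is a partition $\mathcal Q$ of $V$ into dyadic cubes with two properties. Each $Q\in\mathcal Q$ contains at most $2n|Q|/\gamma$ sample points. For every $v\in H^s$ and every subfamily $\mathcal Q'$ of total volume $\omega$,*
$$\sum_{Q\in\mathcal Q'}\Gamma_Q(v)\ge c\sum_{Q\in\mathcal Q'}|Q|\sup_Q|v|-C_\eta\,\omega^{1/4}r^s\|v\|_s.\tag{8}$$
*The constants do not depend on $V$.*

*Proof of Lemma 2.* For a cube $Q\subset U$ and a polynomial $P$ of degree less than $s$, equivalence of norms in finite dimension gives
$$\mathbb E\Gamma_Q(P)\ge\gamma^2\textstyle\int_Q|P|\ge4c_0|Q|\sup_Q|P|$$
with a constant $c_0>0$. Call $Q$ good if it has at most $2n|Q|/\gamma$ points and $\Gamma_Q(P)\ge c_0|Q|\sup_Q|P|$ for all such $P$.

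Take a $(c_0\gamma/2)$-net of the polynomials with $\sup_Q|P|=1$; its size does not depend on $Q$. Apply Bernstein's inequality to the number of points and to the events $\Gamma_Q(P)\ge2c_0|Q|$ for $P$ in the net. Since the $\psi_i$ are $1$-Lipschitz, $Q$ fails to be good with probability at most $Ce^{-cn|Q|}$.

Write $V$ as a union of dyadic cubes of one fixed side. All of them are good with probability tending to one. Repeatedly split a cube if its side exceeds $r$ and all its $2^d$ children are good. The resulting partition $\mathcal Q$ consists of good cubes, and each of its cubes of side $2^jr$ with $j\ge1$ has a child that is not good.

The dyadic cubes in $V$ of side $2^jr$ that have such a child have expected total volume at most $C|V|e^{-c2^{jd}}$. Since $|V|\le1/\gamma$, summation over $j$ and Markov's inequality give
$$\sum_{Q\in\mathcal Q}|Q|(r_Q/r)^{4s}\le C_\eta$$
with the required probability.

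On a good cube, the polynomial approximation in (S2) yields
$$\Gamma_Q(v)\ge c_0|Q|\sup_Q|v|-C|Q|^{1/2}r_Q^s|v|_{s,Q}.$$
Sum over $\mathcal Q'$, and apply the Cauchy–Schwarz inequality and (S1). A second use of Cauchy–Schwarz gives $\sum_{\mathcal Q'}|Q|r_Q^{2s}\le C_\eta\omega^{1/2}r^{2s}$, and (8) follows. □

A ***cutoff*** is a function $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$. Since $\mu$ is locally constant, $\chi u$ extended by zero belongs to $H^s$. Fix one noisy pair, and let $W_0$ be its cube from Lemma 1.

**Lemma 3.** *Let $\chi$ be a cutoff, $v:=\chi^2u$, and $\eta>0$. For large $n$, with probability at least $1-\eta$, there is a partition $\mathcal Q$ as in Lemma 2 that covers the support of $\chi$ and satisfies*
$$r^s\|v\|_s\le C_\eta\varepsilon,\qquad \|v\|_{L^1}\le S(v):=\sum_{Q\in\mathcal Q}|Q|\sup_Q|v|\le C_\eta\varepsilon.\tag{9}$$
*If $\chi=1$ on $W_0$, one can also require $\Gamma(v)\le-c_1\varepsilon$, where $c_1>0$ depends on neither $\chi$ nor $\eta$.*

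*Proof of Lemma 3.* Write $\hat a=b+g$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $H^s$. Comparison with $g=0$ gives $\|g\|_s\le C\lambda^{-1/2}$.

**Optimality condition.** By optimality and convexity, every $w\in H^s$ satisfies
$$\lambda\langle g,w\rangle+\frac1n\sum_i\{\phi(\hat a(x_i)+w(x_i),y_i)-\phi(\hat a(x_i),y_i)\}\ge0.$$
Take $w=z-v$, where $z$ is smooth, $|z|\le1$, and $\chi=1$ on the support of $z$. Where $z=0$, we have $\hat a+w=(1-\chi^2)\hat a+\chi^2\mu$. Elsewhere $\hat a+w=\mu+z$. In both cases convexity and (7) bound the $i$-th summand above by $\psi_i(z(x_i))-\psi_i(v(x_i))$. Hence
$$\lambda\langle g,v\rangle+\Gamma(v)\le\lambda\langle g,z\rangle+\Gamma(z).\tag{10}$$

**Localization.** Let $\tilde\chi$ be a cutoff equal to $1$ near the support of $\chi$, and put $\tilde v:=\tilde\chi^2u$. Then
$$g-\tilde v=\tilde\chi^2(\mu-b)+(1-\tilde\chi^2)g.$$
The first term is smooth and compactly supported, and the second vanishes near the support of $\chi$. By (S3), $|\Lambda^{2s}(g-\tilde v)|\le C'\lambda^{-1/2}$ on that support.

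Since $\chi\tilde v=\chi u$, the commutator bounds in (S3) for $p=2s$ and $p=s$ now give, for all $w\in H^s$,
$$\lambda|\langle g,\chi w\rangle-\langle\chi u,w\rangle|\le\lambda\rho\|w\|_s+C'\lambda^{1/2}\|\chi w\|_{L^1},\qquad\|v\|_s\le\|\chi u\|_s+\rho,\tag{11}$$
where $\rho:=C'\|\tilde v\|_{s-1}$.

**Iteration.** Put $\theta:=1/(s+d)$, and fix an integer $J$ with $\lambda^{(J-1)\theta/2-1/2}=o(\varepsilon)$. This is possible by Assumption 2. Choose cutoffs $\chi=\chi_0,\chi_1,\ldots,\chi_J$, each equal to $1$ near the support of its predecessor. Apply Lemma 2 to a set $V$ containing all their supports. Put
$$E_j:=\lambda\|\chi_j^2u\|_s^2+S(\chi_j^2u).$$
The bound on $\|g\|_s$ gives $E_j\le C'\lambda^{-1/2}$.

Combine (10) for $z=0$, (11) for $w=\chi u$ and $\tilde\chi=\chi_1$, and (8). The result is
$$\lambda\|\chi u\|_s^2+cS(v)\le\lambda\rho\|\chi u\|_s+C'\lambda^{1/2}S(v)+C_\eta r^s(\|\chi u\|_s+\rho).$$
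For large $n$ the term $C'\lambda^{1/2}S(v)$ is absorbed on the left, and Young's inequality gives $E_0\le C_\eta(\varepsilon+\lambda\rho^2)$. By (S4),
$$\lambda\rho^2\le C'\lambda\|\tilde v\|_s^{2(1-\theta)}\|\tilde v\|_{L^1}^{2\theta}\le C'(\lambda E_1)^\theta E_1\le C'\lambda^{\theta/2}E_1.$$
The same argument applies to each consecutive pair of cutoffs, so
$$E_j\le C_\eta\varepsilon+C'\lambda^{\theta/2}E_{j+1}\qquad(0\le j<J).$$
By the choice of $J$, both $E_0$ and $E_1$ are at most $2C_\eta\varepsilon$ for large $n$. This proves (9). It also shows that $\lambda\rho^2=o(\varepsilon)$.

**Correlation with the labels.** Suppose that $\chi=1$ on $W_0$, and apply Lemma 1 with $L=1$. With probability tending to one, the family $\mathcal S$ of cells for which $A_Q$ occurs has between $cn$ and $n$ members.

Take $z:=\tau\varepsilon\sum_{Q\in\mathcal S}\Phi_Q$ for a constant $\tau>0$. Then $\Gamma(z)\le-c\tau\varepsilon$ and $\|z\|_{L^1}=O(\varepsilon)$, and (6) gives $\lambda\|z\|_s^2\le C_*\tau^2\varepsilon$. Apply (11) to $w=\chi u$ and to $w=z$. The error terms are $o(\varepsilon)$, so (10) gives
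$$\Gamma(v)\le-\lambda\|\chi u\|_s^2+\lambda\|\chi u\|_s\|z\|_s-c\tau\varepsilon+o(\varepsilon)\le(C_*\tau^2/4-c\tau+o(1))\varepsilon.$$
Choosing $\tau=2c/C_*$ completes the proof. □

For a fixed $M>0$, choose a cutoff with $\Pr(\chi(X)<1)\le1/M$. Then (9), the bound on the number of points in each cube, and Markov's inequality give the following. For large $n$, with probability at least $1-\eta$,
$$\frac1n\#\{i\mid|u(x_i)|>M\varepsilon\}+\Pr\nolimits_X(|u(X)|>M\varepsilon)\le C_\eta/M.\tag{12}$$
Here $\Pr_X$ refers to a test point, with the sample held fixed. The next lemma complements (12) with a lower bound.

**Lemma 4.** *Let $(m,\pm)$ be noisy. For all $M,\eta>0$ there is $c_{M,\eta}>0$ such that, for large $n$, with probability at least $1-\eta$,*
$$\Pr\nolimits_X(X\in U_m,\ \pm u(X)\ge M\varepsilon)\ge c_{M,\eta}.$$

*Proof of Lemma 4.* Take $W$ and $\mathcal C$ from Lemma 1, and a cutoff equal to $1$ near the closure of $W$. By (9), (S1), and Cauchy–Schwarz, for each $\eta'>0$ and large $n$, with probability at least $1-\eta'$,
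$$|\mathcal C|^{-1}\sum_{Q\in\mathcal C}N_Q(u)\le C_{\eta'}\varepsilon.\tag{13}$$

**Removing a cluster.** For fixed $L$, let $a^\circ$ minimize (1) with only $n-L$ independent observations, retaining the factor $1/n$. This is the estimator for sample size $n-L$ and weight $n\lambda/(n-L)$. Thus (9), and hence (13), also hold for $a^\circ-\mu$, with constants independent of $L$.

Let $p_0>0$ be a lower bound, valid for large $n$, on the probability that $n$ observations all miss a given cell. By (S2) and Markov's inequality, there is a constant $H$, independent of $L$, such that for large $n$
$$|\mathcal C|^{-1}\sum_{Q\in\mathcal C}\Pr\Big(\sup_Q|a^\circ-m|>H\varepsilon\Big)\le\eta p_0/16.\tag{14}$$
Now fix $\tau:=H+M+2$ and an integer $L\ge C_*\tau^2/2$.

On $A_Q$, let $F^Q$ be the objective (1) with the terms from $Q$ deleted. Let $a^Q=b^Q+g^Q$ be its minimizer, selected by the same rule as $a^\circ$. Call $Q$ spoiled if $\sup_Q|a^Q-m|>H\varepsilon$. Given $A_Q$, the remaining data are $n-L$ independent observations conditioned to miss $Q$. Therefore
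$$\Pr(Q\text{ is spoiled}\mid A_Q)\le p_0^{-1}\Pr\Big(\sup_Q|a^\circ-m|>H\varepsilon\Big).$$

**Counting clusters.** Select $Q\in\mathcal C$ if $A_Q$ occurs and an independent coin with success probability $\pi_L/\Pr(A_Q)$ succeeds. Every cell is then selected with probability exactly $\pi_L$. We have three bounds.

- By the Efron–Stein inequality, at least $3\pi_L|\mathcal C|/4$ cells are selected, with probability tending to one.
- By (14) and Markov's inequality, at most $\pi_L|\mathcal C|/4$ selected cells are spoiled, with probability at least $1-\eta/4$.
- By (13), at most $\pi_L|\mathcal C|/4$ cells have $N_Q(u)>H'\varepsilon$, with probability at least $1-\eta/4$, where $H':=4C_{\eta/4}/\pi_L$.

So, with probability at least $1-\eta$, at least $\pi_L|\mathcal C|/4$ cells are selected, are unspoiled, and satisfy $N_Q(u)\le H'\varepsilon$. Fix one of them.

**Restoring the cluster.** The bump $\Phi_Q$ vanishes at all observations appearing in $F^Q$, so optimality gives $\langle g^Q,\Phi_Q\rangle=0$. We also have $F(\hat a)\le F(a^Q+\tau\varepsilon\Phi_Q)$ and $F^Q(\hat a)\ge F^Q(a^Q)$. Subtracting and using (6),
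$$\sum_{x_i\in Q}\phi(\hat a(x_i),y_i)\le\sum_{x_i\in Q}\phi(a^Q(x_i)+\tau\varepsilon,y_i)+C_*\tau^2\varepsilon/2.$$
For these points $\phi(t,y_i)\ge y_i-t$, with equality when $t\le m+1$. Since $(H+\tau)\varepsilon\le1$ for large $n$,
$$\frac1L\sum_{x_i\in Q}u(x_i)\ge\Big(\tau-H-\frac{C_*\tau^2}{2L}\Big)\varepsilon\ge(M+1)\varepsilon.$$
Thus $u\ge(M+1)\varepsilon$ somewhere in the core. By (S2), $u\ge M\varepsilon$ on a ball inside $Q$ whose radius is a fixed multiple of $r$. There are at least $\pi_L|\mathcal C|/4$ such disjoint balls, and the density is at least $\gamma$ on them. □

## B Proof of Inconsistency and of the Critical Grid Spacing

*Proof of Theorem 1 (i) and Theorem 3 (i).* Suppose that $\Delta/\varepsilon\to\infty$. By (12), the set $\{|u|\ge\Delta/2\}$ has empirical and population mass tending to zero in probability. The case $\Delta=1$ proves Theorem 1 (i).

Outside that set, each $f_t$ with $t\in T_\Delta^{K-1}$ equals $h\circ\mu$ for one of the finitely many maps $h:[K]\to[K]$. The law of large numbers for these maps gives the uniform convergence. Consistency follows because the grid contains the NNT thresholds. □

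*Proof of Theorem 1 (ii) and Theorem 3 (ii).* We use a bounded number of events of probability at least $1-\eta$, so it suffices to rescale $\eta$ at the end.

**Training risk.** It is enough to treat a grid with $\Delta=o(\varepsilon)$, because the unrestricted minimum is no larger. Apply Lemma 3 with a cutoff $\chi$, specified below, that equals $1$ on $W_0$.

Let $\omega(M)$ be the total volume of the cubes in $\mathcal Q$ with $\sup_Q|v|>M\varepsilon$. By (9), $\int_0^\infty\omega(M)\,dM\le C_\eta$. Hence, for any $\delta\in(0,1)$, some $M\in[1,M_1]$ satisfies $M\omega(M)\le\delta$, where $M_1:=e^{2C_\eta/\delta}$.

Let $v^M$ be $v$ clipped to $[-M\varepsilon,M\varepsilon]$. It differs from $v$ only on the cubes counted by $\omega(M)$. On those cubes, bound $\Gamma_Q(v^M)$ above by $2M\varepsilon|Q|/\gamma$, and bound the sum of the $\Gamma_Q(v)$ below by (8) and (9). This gives
$$\Gamma(v^M)\le\Gamma(v)+2\delta\varepsilon/\gamma+C_\eta\delta^{1/4}\varepsilon\le-c_1\varepsilon/2,$$
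once $\delta$ is small in terms of $\eta$. In particular, $M_1$ does not depend on $\chi$.

Define
$$G_+(\ell):=\frac1n\sum_i\sigma_i^+\mathbb 1(v(x_i)\ge\ell),\qquad G_-(\ell):=\frac1n\sum_i\sigma_i^-\mathbb 1(v(x_i)<-\ell).$$
Then $\Gamma(v^M)=\int_0^{M\varepsilon}(G_++G_-)\,d\ell$. Replace the integral by $\Delta$ times the sum over $\ell\in\{\Delta/2,3\Delta/2,\ldots\}\cap(0,M\varepsilon]$. This changes it by at most $\Delta$, and the sum has at most $2M_1\varepsilon/\Delta$ terms. So, for large $n$, some such $\ell$ satisfies
$$\min\{G_+(\ell),G_-(\ell)\}\le-c_2,\qquad c_2:=c_1/(16M_1).$$

Suppose that $G_+(\ell)\le-c_2$, and take $t_k:=k+\ell\in T_\Delta$. Consider a training point with $\chi=1$ and $|u|<1/2$. The classifier $f_t$ predicts $\mu+1$ there if $u\ge\ell$ and $\mu<K$, and predicts $\mu$ otherwise. The change from $\mu$ to $\mu+1$ alters the task loss by $\sigma_i^+$, and $\sigma_i^+\ge0$ when $\mu=K$. Therefore
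$$R_n(f_t)\le R_n(\mu)-c_2+\frac Kn\#\{i\mid\chi(x_i)<1\text{ or }|u(x_i)|\ge1/2\}.$$
If instead $G_-(\ell)\le-c_2$, the thresholds $t_k:=k+1-\ell$ give the same bound.

Since $c_2$ does not depend on $\chi$, we may choose $\chi$ with $\Pr(\chi(X)<1)\le c_2/(4K)$. By (12) and the law of large numbers, $R_n(f_t)\le R^*-c_2/2$, except on an additional event of vanishing probability.

**Test risk.** Let $f$ be any threshold classifier with $R_n(f)\le R^*-c_2/2$. With probability tending to one, $R_n(\mu)\ge R^*-c_2/4$. Then $f$ has strictly smaller task loss than $\mu$ on at least a fraction $c_2/(4K)$ of the sample.

Choose a new constant $M$ so large that the right side of (12) is below this fraction. One of these points then has $|u(x_i)|\le M\varepsilon$. Put $m:=\mu(x_i)$. The values $f(x_i)$ and $y_i$ lie strictly on the same side of $m$, say above it. Almost surely this implies that $(m,+)$ is noisy.

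A threshold labeling is non-decreasing in $\hat a$, so $f>m$ wherever $\hat a\ge m+M\varepsilon$. Apply Lemma 4 simultaneously to all noisy pairs, of which there are at most $2K$. Together with (4), it gives $R(f)\ge R^*+2\gamma c_{M,\eta}$. □

## C Proof of the Lower Bound under Vanishing Noise

*Proof of Theorem 2.* "With high probability" means with probability tending to one. Call a sample point *flipped* if its label is $1$, and *clean* otherwise.

Let $\zeta_0,\ldots,\zeta_n$ be independent standard exponential variables, called *gaps*, with sum $G$. Represent the sorted inputs as $\xi_i/G$, where $\xi_i:=\zeta_0+\cdots+\zeta_{i-1}$. Put $k_0:=\lceil1/\beta\rceil$. We work on the following event, which has high probability:

- $G/n=1+O(n^{-1/3})$, and all gaps are at most $2\log n$.
- Any $\lceil\log^2n\rceil$ consecutive gaps include one of length at least $1$.
- For every $j$, any $j$ consecutive points include at most $k_0+j/4$ flipped points.

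The last property fails with probability at most $n\sum_{j\ge1}2^jq^{k_0+j/4}\to0$.

**Shape of the 1DT.** Here $\|a\|_1^2=\int(a'^2+a^2)$. The minimizer is unique, and clipping to $[0,2]$ does not increase the objective, so $0\le\hat a\le2$. Define the *depth* $D(\xi):=\lambda nG\{2-\hat a(\xi/G)\}\ge0$. The Euler–Lagrange equation is
$$D''=\sum_i\rho_i\delta_{\xi_i}-\frac{\lambda n}G\,\hat a(\cdot/G),\qquad\rho_i\in[-1,1].\tag{15}$$
We have $\rho_i=1$ at clean points with $\hat a<2$, and $\rho_i=-1$ at flipped points with $\hat a>1$. Outside the range of the sample, $\hat a$ decays exponentially at rate $1$. Hence $\int\hat a\,dx\le6$.

Call a sample point *pinned* if its depth is zero. There $D'(\xi_i-)\le0\le D'(\xi_i+)$. Thus $\rho_i\in[0,1]$, the point is clean, and both one-sided slopes have magnitude at most $1$.

On a run of $j$ unpinned points of which $k$ are flipped,
$$\textstyle\sum\rho_i\ge j-2k\ge j/2-2k_0.\tag{16}$$
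Integrating (15) over $\mathbb R$ gives $\sum_i\rho_i\le6\lambda n$, so pinned points exist.

Call the points before the first pinned point, and those after the last, the two *boundary layers*. Integrating (15) over the corresponding half-line and using (16) shows that each layer has $O(\lambda n)$ points. Moving outward through a layer, after passing $j$ points, the depth grows at a rate between $j/3-3k_0$ and $j+1$. The lower bound and the properties of the gaps show that only $O(\log^2n)$ layer points have depth at most $1$. The upper bound shows that $2-\hat a=O(\lambda\log n)$ on the layers, up to the ends of $[0,1]$.

An *excursion* is a maximal nonempty run of unpinned points between two pinned points. Across it the slope changes from non-negative to non-positive, so (15) gives $\sum\rho_i\le6\lambda(j+1)\log n$. With (16), this implies for large $n$ that
$$j\le5k_0\qquad\text{and}\qquad j\le2k.\tag{17}$$
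In particular, $D=O(\log n)$ between the first and last pinned points.

It follows that $\hat a=2-O(\lambda\log n)$ on all of $[0,1]$, which proves the claim about $f_{\rm nnt}$. It also follows that $\rho_i=-1$ at every flipped point, and that $D''=-2\lambda_*$ between points. Here $\lambda_*$ denotes any quantity of the form $\lambda(1+O(n^{-c}))$.

**Clean points that can be neglected.** Consider the $p$-th point of an excursion of $j\ge2$ points. Number its gaps $0,\ldots,j$, and give gap $l$ the value $S_l:=-(\rho_1+\cdots+\rho_l)$, with indices counted within the excursion. Let $L_-$ and $L_+$ be the total lengths of the gaps to the left and right of the point. Let $\bar S_-$ and $\bar S_+$ be the corresponding length-weighted means of the $S_l$. Solving (15) with zero boundary values gives
$$D=D^0+O(\lambda\log^2n),\qquad D^0:=\frac{L_-L_+}{L_-+L_+}(\bar S_+-\bar S_-).$$

The expression $D^0$ makes sense for any fixed window of points with fixed labels, whether or not the window is an excursion. For independent exponential gaps, $L_-,L_+,\bar S_-,\bar S_+$ are independent. At least one side has two or more gaps, and consecutive values $S_l$ differ by one. The mean on that side is therefore a non-constant affine function of a uniform point in a simplex, and has a bounded density.

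Also, $L_-L_+/(L_-+L_+)$ is at least half of the smaller of the two outermost gaps. For $\lambda\le\tau\le2$, these facts give
$$\Pr(|D^0|\le C\tau\log^2n)=O(\tau\log^3n).$$
A window of at most $5k_0$ points has two or more flipped points with probability $O(q^2)$, independently of the gaps. Apply Markov's inequality at the $O(\log n)$ dyadic values of $\tau$, and once to the total number of such windows. With high probability, for all $\tau\ge\lambda$, excursions with $k\ge2$ contain at most $nq^2\min\{\tau,1\}\log^5n$ points of depth at most $\tau$.

Since $\lambda=o(q)$ and $nq\lambda$ grows polynomially, we can include the boundary layers. Uniformly in $\tau\ge\lambda$,
$$\#\{\text{points of depth}\le\tau\text{ in the layers or in excursions with }k\ge2\}=o(nq\min\{\tau,1\}).\tag{18}$$

**Excursions with one flipped point.** By (17), such an excursion consists of the flipped point alone, or of that point and one clean neighbor. Given a flipped point and a side, let $z$ be the adjacent gap on that side and $A$ the next gap beyond it. Let $B$ be the adjacent gap on the other side, and put $w:=z/\lambda$.

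If the excursion includes the neighbor on the chosen side, (15) gives the depths
$$D_{\rm clean}=\lambda_*A(z+B)-\frac{Az}{A+z+B},\qquad D_{\rm flip}=\lambda_*(A+z)B+\frac{zB}{A+z+B}.\tag{19}$$
Positivity of $D_{\rm clean}$ requires
$$z<\lambda_*(z+B)(A+z+B)=O(\lambda\log^2n).\tag{20}$$
If the excursion is the flipped point alone, then
$$D_{\rm flip}=\lambda_*zB+\frac{zB}{z+B}.\tag{21}$$
In this case, if both ends of the gap $A$ are pinned, the constraint $\rho\le1$ at the neighbor gives $z\ge\lambda_*(z+B)(A+z+B)$.

Call a flipped point *lone* if its index lies in $[n/\log n,\ n-n/\log n]$ and no other flipped point is within $5k_0+2$ positions. By (17), its excursion is of one of the two types above, and its second neighbors are pinned.

Suppose that a lone point has $A,B$ in a fixed compact subset of $(0,\infty)$, and that $w$ is bounded. By (20), its neighbor across $B$ is pinned. Case (19) forces $w\le B(A+B)+o(1)$, and case (21) forces $w\ge B(A+B)-o(1)$. In both cases
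$$D_{\rm flip}/\lambda=\max\Big\{w,\ AB+\frac{wB}{A+B}\Big\}+o(1).\tag{22}$$

**Counting by depth.** For independent standard exponentials $A$ and $B$, direct integration gives
$$\Pr(AB>t)=2\sqrt t\,\mathsf K_1(2\sqrt t),\qquad \mathbb E\big[(1+B/A)\mathbb 1(AB>t)\big]=4\sqrt t\,\mathsf K_1(2\sqrt t)+2\mathsf K_0(2\sqrt t),$$
where $\mathsf K_0,\mathsf K_1$ are modified Bessel functions. Put $t_0:=1.05^2$. The values $\mathsf K_0(2.1)=0.1007\ldots$ and $\mathsf K_1(2.1)=0.1227\ldots$ (Abramowitz & Stegun, 1964, Chapter 9) give
$$0.25<\Pr(AB>t_0)<0.26,\qquad\mathbb E[(1+B/A)\mathbb 1(AB>t_0)]<0.72.\tag{23}$$
Fix $t_1>t_0$ with $\Pr(AB>t_1)>1/4$.

Let $N_{\rm flip}(\tau)$ and $N_{\rm clean}(\tau)$ count the flipped and clean points with depth in $(\lambda t_0,\tau]$. We claim that, with high probability,
$$N_{\rm flip}(\tau)>N_{\rm clean}(\tau)\qquad\text{for all }\tau\ge\lambda t_1.\tag{24}$$
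Each estimate below counts events determined by a bounded window of labels and gaps. Such a count has variance at most a constant times its mean, so Chebyshev's inequality applies.

Fix $t>t_0$. The maximum in (22) is $1$-Lipschitz in $w$ and increases from $AB$ to infinity. When $AB<t_0$, it therefore lies in $(t_0,t]$ for an interval of $w$ of length at least $t-t_0$. Count lone points for both sides, and let the compact range of $A,B$ increase to $(0,\infty)$. By (23),
$$N_{\rm flip}(\lambda t)\ge2nq\lambda\{0.74(t-t_0)-o_P(1)\}.\tag{25}$$

For a clean point in (19) with depth above $\lambda t_0$, we have $A\ge1/(4\log n)$ and $z=O(\lambda\log^2n)$. Hence, uniformly,
$$D_{\rm clean}/\lambda=AB-wA/(A+B)+o(1).$$
This lies in $(t_0,t]$ only if $AB>t_0-o(1)$, and then only for a set of $w$ of length at most $(t-t_0+o(1))(1+B/A)$. The density of $z$ is at most $1$. By (18) and (23),
$$N_{\rm clean}(\lambda t)\le2nq\lambda\{0.72(t-t_0)+o_P(1)\}.\tag{26}$$
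The counts are monotone in $t$, so (25) and (26) hold uniformly on $[t_1,T]$ for each fixed $T$. This proves (24) for $\tau\le T\lambda$.

For larger $\tau$, note that (20) implies $z\le2\lambda(1+B)(1+A+B)$, an event of probability $O(\lambda)$. So excursions of type (19) contain at most $Cnq\lambda$ clean points in total, with high probability.

On the other hand, let $T$ be large and let $\tau'\in[T\lambda/2,1]$ be dyadic. A lone point with $A,B\in[1,2]$ and $z\in[\tau'/4,\tau'/2]$ violates (20) on both sides. By (21), its depth lies in $[\tau'/8,\tau']\subset(\lambda t_0,\tau']$. There are at least $cnq\tau'$ such points, simultaneously for all these $\tau'$, except with probability $O(\sum_{\tau'}1/(nq\tau'))=o(1)$.

Together with (18), this gives for all $\tau\ge T\lambda$
$$N_{\rm flip}(\tau)-N_{\rm clean}(\tau)\ge nq\{(c-o(1))\min\{\tau,1\}-C\lambda\}.$$
The constants do not depend on $T$, so the right side is positive once $T$ is large. This proves (24).

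**Risk of the EOT classifiers.** A threshold classifier predicts $1$ exactly on a set $\{D>\tau\}$, for some $\tau\in[-\infty,\infty]$. Its training risk is at least that of the classifier that predicts $1$ on this set and $2$ elsewhere. If $\tau\ge\lambda t_1$, then (24) shows that replacing $\tau$ by $\lambda t_0$ strictly lowers the latter risk. Hence every EOT classifier has $\tau<\lambda t_1$, and predicts $1$ on all of $\{D>\lambda t_1\}$.

By (17) and the bound on the layers, there are $O(nq)$ unpinned points with high probability. So the gaps whose ends are not both pinned have total length $o(n)$. In every other gap, the depth at distances $A,B$ from its ends is $\lambda_*AB$. By the law of large numbers, the fraction of $[0,G]$ on which $D>\lambda t_1$ converges in probability to
$$\int_0^\infty\!\!\int_0^\infty e^{-A-B}\,\mathbb 1(AB>t_1)\,dA\,dB=\Pr(AB>t_1).$$
Every EOT classifier therefore has risk at least $(1-q)\{\Pr(AB>t_1)-o_P(1)\}$, which exceeds $1/4$ with high probability. □
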